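# The Privacy of DP-SGD with Persistent Shuffling: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, the privacy guarantee of the multi-epoch Adaptive Batch Linear Queries (ABLQ) mechanism with *persistent shuffling*, where one random order is reused in every epoch. Chua et al. (2024b) proved a lower bound for this mechanism and left a matching upper bound open. As the number $S$ of batches per epoch grows, we obtain $\varepsilon$ up to a factor $1+o(1)$ for all $\delta\le 1/S$. The result is uniform in the batch size, the number of epochs $E$ and the noise scale $\sigma=O(\sqrt E)$. For polynomially small $\delta$, it shows that the bound of Chua et al. is correct up to an additive $o(1)$. That bound is not correct up to a factor $1+o(1)$: for fixed $\sigma$ and $E\ge2$, adaptive queries leak more than their construction, by a constant factor that we identify exactly.

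## 1 Introduction

DP-SGD (Abadi et al., 2016) trains a model by adding Gaussian noise to sums of clipped gradients over mini-batches. Its privacy is analyzed through the ABLQ mechanism, which releases all of these noisy sums. The guarantee depends on how batches are formed. Implementations usually shuffle the data, and the shuffled mechanism can be far less private than the Poisson-subsampled one that is usually analyzed (Chua et al., 2024a).

Chua et al. (2024b) extended this separation to several epochs. If the data are reshuffled in each epoch, the mechanism is a composition of single-epoch mechanisms. If the order persists, there is no such decomposition: what the adversary learns about the permutation in one epoch can guide its queries in the next. Their lower bound for this case uses one fixed query, under which $E$ epochs at noise $\sigma$ are equivalent to one epoch at noise $\sigma/\sqrt E$. We ask:

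> *How private is ABLQ with persistent shuffling, against all datasets and all adaptive queries?*

### 1.1 Contributions

Let $b$ be the batch size and $m:=\sqrt E/\sigma$. Write $\varepsilon_\diamond$ and $\varepsilon_{\mathcal D}$ for the optimal $\varepsilon$ at a given $\delta$ under persistent shuffling and under deterministic batches. Chua et al. (2024b) prove two lower bounds $\varepsilon_{\max}\le\varepsilon_{\rm pair}\le\varepsilon_\diamond$, which we recall in Section 2.2. The first is their Theorem 3.5 and the second is their Proposition 3.4.

Our answer involves two quantities. For $Z\sim\mathcal N(0,1)$ and $K>0$, let
$$G_m(K):=\mathbb E\big(e^{mZ-m^2/2}-K\big)_+ ,$$
and let $K_m(\delta)$ solve $G_m(K)=\delta$. Next, let $\Lambda_1,\dots,\Lambda_E$ be independent copies of $\Lambda=e^{Z/\sigma-1/(2\sigma^2)}$, and define
$$\kappa^2:=\max\ \mathbb E\Big(e^{2(j_1+\dots+j_E)/\sigma^2}-\Lambda_1\cdots\Lambda_E\Big)^2. \tag{1}$$
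The maximum is over rules that choose $j_e\in\{0,1\}$ after seeing $\Lambda_1,\dots,\Lambda_{e-1}$. The constant rule $j_e=1$ gives
$$\kappa_0^2:=(e^{2m^2}-1)^2+e^{m^2}-1.$$
Finally, put
$$g_1:=\frac{K_{2m}(\delta)}{S},\qquad \mu:=\frac{\kappa}{\sqrt S},\qquad g_2:=\mu\sqrt{2\log(\mu/\delta)} .$$

**Theorem 1.1.** *Fix $m_0>0$ and $k\ge1$. Let $S\to\infty$, with $b,E,\sigma,\delta$ varying arbitrarily subject to $m\ge m_0$ and $0<\delta\le1/S$.*

*(a) It holds that*
$$\varepsilon_\diamond=(1+o(1))\,\min\Big\{\varepsilon_{\mathcal D},\ \log\big(1+\max\{g_1,g_2\}\big)\Big\}.$$

*(b) If $\delta\ge S^{-k}$, then $\varepsilon_\diamond=\varepsilon_{\max}+o(1)$.*

*(c) If $\delta\ge S^{-k}$, and $\sigma$ and $E\ge2$ are fixed, then*
$$\varepsilon_\diamond=(1+o(1))\,\kappa\sqrt{\frac{2\log(1/(\delta\sqrt S))}{S}},\qquad \frac{\varepsilon_\diamond}{\varepsilon_{\rm pair}}\to\frac{\kappa}{\kappa_0}>1,\qquad \varepsilon_{\max}\le S^{-1+o(1)} .$$

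**A matching upper bound.** Part (a) has three regimes. Shuffling gives no first-order amplification until $S$ reaches roughly $e^{\varepsilon_{\mathcal D}+m^2}$. Beyond that point, privacy fails either through one exceptional batch ($g_1$) or through the accumulated evidence of all batches ($g_2$). Part (b) shows that the optimistic accounting of Chua et al. is asymptotically correct whenever $\varepsilon$ is bounded away from zero. The proofs use an explicit upper bound for finite $S$ (Theorem 3.7).

**A stronger lower bound.** By part (c), $E$ epochs at noise $\sigma$ are strictly less private than one epoch at noise $\sigma/\sqrt E$. For deterministic batches the two are equivalent. The asymptotically optimal adversary uses the same datasets as Chua et al., but sometimes makes the differing example imitate the others. The gain over $\varepsilon_{\rm pair}$ is modest, as $\kappa/\kappa_0\to1$ when $m\to0$ or $m\to\infty$, but no adversary gains more to leading order.

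### 1.2 Related Work

The closest work is Chua et al. (2024a,b), whose datasets and threshold test we reuse. Chua et al. (2024a) conjectured that their construction is the worst case for one epoch. Part (c) shows that the analogous statement for persistent shuffling fails even asymptotically. Annamalai et al. (2026) audit shuffled DP-SGD, and Ertan and van Dijk (2026) prove single-epoch lower bounds.

Amplification by shuffling was developed by Erlingsson et al. (2019), Balle et al. (2019) and Feldman et al. (2021), for protocols that query each shuffled position once. Takagi and Liew (2026) show that a variance parameter governs the asymptotics of non-interactive shuffling, with upper and lower bounds that differ for Gaussian noise. Our $\kappa$ is an interactive counterpart of the variance in their lower bound.

Sharp analyses exist for samplers that assign examples to batches independently (Chua et al., 2025; Choquette-Choo et al., 2025; Feldman and Shenfeld, 2025; van Dijk and Ertan, 2026). They rely on that independence, which fixed batch sizes destroy.

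We borrow several ideas. Splitting a common component off every example underlies the blanket of Balle et al. and the clones of Feldman et al. Our Lemma 3.5 does this with signed weights, which makes it exact. Han and Niles-Weed (2024) study permutation mixtures through permanents. Lemma 3.6 follows the truncation method of Fuk and Nagaev (1971), under a sublinear expectation in the sense of Peng (2019).

## 2 Preliminaries

For densities $P,Q$ and $\gamma\ge1$, let $D_\gamma(P\|Q):=\int(P-\gamma Q)_+$. A mechanism is $(\varepsilon,\delta)$-DP if $D_{e^\varepsilon}\le\delta$ for its output laws on all adjacent datasets, in both orders. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

### 2.1 Adaptive Batch Linear Queries Mechanism

A dataset consists of $n=bS$ examples from $\mathcal X\cup\{\bot\}$. Adjacent datasets differ by replacing one example with $\bot$. A uniformly random permutation splits the dataset into $S$ batches of size $b$, and batch $s$ is used at steps $s,\,S+s,\dots,(E-1)S+s$.

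At step $t$, a query $\psi_t$ is chosen as a measurable function of the earlier outputs. It takes values in the unit ball of $\mathbb R^d$ and satisfies $\psi_t(\bot)=0$. The mechanism releases $\omega_t$, the sum of $\psi_t$ over the current batch plus $\mathcal N(0,\sigma^2I_d)$ noise. We call $\omega=(\omega_t)_t$ the transcript. The curves $\delta_\diamond(\varepsilon)$ and $\varepsilon_\diamond(\delta)$ refer to the worst case over $d$, the datasets and the query method.

### 2.2 Known Bounds

With deterministic batches, the privacy curve is $\delta_{\mathcal D}(\varepsilon)=G_m(e^\varepsilon)$ (Balle and Wang, 2018; Chua et al., 2024b, Theorem 3.1). Conditioning on the permutation gives $\varepsilon_\diamond\le\varepsilon_{\mathcal D}$.

Chua et al. (2024b) take the query $\psi(x)=x$ and the datasets $(-1,\dots,-1,1)$ and $(-1,\dots,-1,\bot)$. The output laws are then equivalent to
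$$P^\diamond=\frac1S\sum_{s}\mathcal N(2e_s,m^{-2}I_S),\qquad Q^\diamond=\frac1S\sum_{s}\mathcal N(e_s,m^{-2}I_S).$$
Let $\varepsilon_{\rm pair}$ be the optimal $\varepsilon$ for this pair. Let $\Gamma_u$ be the event that some coordinate exceeds $2+u/m$. Let $\varepsilon_{\max}$ be the least $\varepsilon\ge0$ such that $P^\diamond(\Gamma_u)-e^\varepsilon Q^\diamond(\Gamma_u)\le\delta$ for all $u$. (The display in their Theorem 3.5 omits the factor $e^\varepsilon$, which appears in its derivation.)

With $a_i:=\bar\Phi(u+im)$ and $a:=1-(1-a_2)^{S-1}\le Sa_2$, we have
$$P^\diamond(\Gamma_u)=a+(1-a)a_0,\qquad Q^\diamond(\Gamma_u)=a+(1-a)a_1 .\tag{2}$$
In particular,
$$e^{\varepsilon_{\max}}\ge\frac{a_0-\delta}{a_1+Sa_2}\qquad\text{for every }u.\tag{3}$$

## 3 Privacy analysis of persistent shuffling

**Reduction to batches of size one.**

**Lemma 3.1.** *An upper bound on $D_\gamma$, in either order, that holds for all instances with $b=1$ also holds for every $b$, with the same $S,E,\sigma$.*

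*Proof.* Write the permutation as a $b\times S$ array whose columns are the batches. Condition on which row contains the differing index and on all entries of the other rows. This information has the same law under both datasets, and the remaining row is uniformly permuted.

The contribution of the other rows to $\omega_t$ is a known function of $\omega_1,\dots,\omega_{t-1}$. Subtracting it is an invertible transformation of the transcript, and the result is an instance with $b=1$. Joint convexity of $D_\gamma$ completes the proof. ∎

Until further notice, let $b=1$. For an example $y$, define
$$L_s(y):=\prod_{t\text{ using batch }s}\varphi_\sigma\big(\omega_t-\psi_t(y)\big),$$
where $\varphi_\sigma$ is the density of the noise. This is a positive function of the transcript. If batch $s$ holds $x^{(s)}$ for each $s$, the transcript has density $\prod_sL_s(x^{(s)})$. For a fixed example $x$, put
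$$A_s:=\frac{L_s(x)}{L_s(x^{(s)})},\qquad B_s:=\frac{L_s(\bot)}{L_s(x^{(s)})}.$$

Let $\xi_p:=e^{\langle p,Z\rangle-|p|^2/2}$, where $Z$ is a standard Gaussian vector. Each visit to batch $s$ multiplies the running value of $(A_s,B_s)$ by $(\xi_p,\xi_q)$, with a fresh $Z$ and
$$p=\frac{\psi_t(x)-\psi_t(x^{(s)})}{\sigma},\qquad q=-\frac{\psi_t(x^{(s)})}{\sigma}.$$
Thus $|q|\le1/\sigma$ and $|p-q|\le1/\sigma$. The law of $(\xi_p,\xi_q)$ depends only on the Gram matrix of $p$ and $q$, so we may take $p,q\in\mathbb R^2$.

**Decoupling the batches.** Let $\mathcal C$ be the class of continuous functions on $(0,\infty)^2$ that are bounded in absolute value by a polynomial. For $F\in\mathcal C$, define
$$\mathcal TF(\alpha,\beta):=\max_{|q|,\,|p-q|\le1/\sigma}\mathbb E\,F(\alpha\xi_p,\beta\xi_q),\qquad \mathcal V[F(A,B)]:=(\mathcal T^EF)(1,1).$$
By compactness and dominated convergence, $\mathcal T$ preserves $\mathcal C$. The functional $\mathcal V$ is monotone, subadditive and positively homogeneous. Since $\mathbb E\xi_p=1$, adding $c_0+c_1A+c_2B$ to its argument adds $c_0+c_1+c_2$ to its value.

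For convex $f$, Jensen's inequality shows that $\mathbb Ef(\alpha\xi_p)$ is nondecreasing in $|p|$. As $|p|\le2/\sigma$ and $|q|\le1/\sigma$, we get
$$\mathcal V[(A-K)_+]=G_{2m}(K),\qquad \mathcal V[(B-K)_+]=G_m(K)\le G_{2m}(K),\tag{4}$$
and likewise $\mathcal V[A^2]=e^{4m^2}$, $\mathcal V[B^2]=e^{m^2}$, $\mathcal V[A^3]=e^{12m^2}$ and $\mathcal V[B^3]=e^{3m^2}$.

**Lemma 3.2.** *For every placement of examples in batches, every query method and all nonnegative $F_1,\dots,F_S\in\mathcal C$,*
$$\mathbb E\prod_sF_s(A_s,B_s)\le\prod_s\mathcal V[F_s].$$

*Proof.* After each step, form the product over $s$ of $\mathcal T^{k_s}F_s$ evaluated at the running value of $(A_s,B_s)$, where $k_s$ is the number of remaining visits to batch $s$. A step changes only one factor. By the definition of $\mathcal T$, it does not increase that factor in conditional expectation. The other factors are nonnegative, so the product is a supermartingale. ∎

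**The optimal queries for one batch.** Let $v:=1/\sigma^2$, $F_0(\alpha,\beta):=(\alpha-\beta)^2$ and $F_i:=\mathcal T^iF_0$.

**Proposition 3.3.** *It holds that*
$$F_{i+1}(\alpha,\beta)=\max_{j\in\{0,1\}}\mathbb E\,F_i(\alpha e^{2vj},\beta\Lambda),\tag{5}$$
*and the maximum defining $\mathcal TF_i$ is attained by scalars $q=1/\sigma$ and $p\in\{0,2/\sigma\}$. Hence $\mathcal V[(A-B)^2]=\kappa^2$. Moreover $m^2\le\kappa_0^2\le\kappa^2\le e^{4m^2}+e^{m^2}$, and $\kappa>\kappa_0$ if and only if $E\ge2$.*

*Proof.* By induction, $F_i$ is convex and homogeneous of degree two. Put $w=p-q$. Pad $q$ and $w$ with two separate new coordinates so that both have norm $1/\sigma$. The old multipliers are conditional expectations of the new ones, so by Jensen's inequality the objective does not decrease.

We may therefore assume $|q|=|w|=1/\sigma$. Then $c:=|p|^2/2=\langle p,w\rangle$ lies in $[0,2v]$, and
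$$\xi_p^2=e^{2c}\xi_{2p},\qquad \xi_q/\xi_p=e^{-\langle w,Z\rangle-v/2+c}.$$
Weighting by $\xi_{2p}$ shifts $Z$ by $2p$. Using homogeneity twice,
$$\mathbb EF_i(\alpha\xi_p,\beta\xi_q)=\mathbb E\big[\xi_p^2F_i(\alpha,\beta\xi_q/\xi_p)\big]=e^{2c}\,\mathbb EF_i(\alpha,\beta e^{-c}\Lambda)=\mathbb EF_i(\alpha e^c,\beta\Lambda).$$
This is convex in $e^c$, so it is largest at $c=0$ or $c=2v$. These are the stated choices of $(p,q)$. Recursion (5) is the dynamic program for (1).

The bounds on $\kappa$ follow from the constant rule and from $(A-B)^2\le A^2+B^2$. For $E=1$, the choice $j_1=1$ is optimal. For $E\ge2$, take $j_1=\dots=j_{E-1}=1$. This leads to the state $(\alpha,\beta)=(e^{2v(E-1)},\Lambda_1\cdots\Lambda_{E-1})$, from which the last choice has value
$$(\alpha e^{2vj}-\beta)^2+\beta^2(e^v-1).$$
Here $j=0$ is strictly better when $\beta>\alpha(1+e^{2v})/2$, which has positive probability. ∎

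By homogeneity, (5) is a recursion in the single variable $\beta/\alpha$.

**Lower bound.** Take the datasets of Section 2.2, for any $b$. Subtracting the constant $-(b-1)$ from every output reduces them to $b=1$. Define $A_s,B_s$ with $x=1$, relative to the placement in which every batch holds $-1$.

The query $\psi(y)=y$ realizes $(p,q)=(2/\sigma,1/\sigma)$. The query that equals $-1$ on all of $\mathcal X$ realizes $(0,1/\sigma)$. At each visit to batch $s$, use whichever is optimal in Proposition 3.3 for the running value of $(A_s,B_s)$.

Under the reference placement, these choices depend only on the past outputs of batch $s$, so the pairs $(A_s,B_s)$ are i.i.d. The two output laws have densities $\frac1S\sum_sA_s$ and $\frac1S\sum_sB_s$ relative to the reference law. We have proved the following.

**Theorem 3.4.** *For all $b,S,E,\sigma$, this query method gives i.i.d. pairs $(A_s,B_s)$ with $\mathbb EA_s=\mathbb EB_s=1$ and $\mathbb E(A_s-B_s)^2=\kappa^2$, such that for all $\varepsilon\ge0$,*
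$$\delta_\diamond(\varepsilon)\ge\frac1S\,\mathbb E\Big(\sum_s(A_s-e^\varepsilon B_s)\Big)_+ .$$

**An identity for arbitrary datasets.** Let $P$ be the transcript density on $(y_1,\dots,y_{S-1},x)$, and let $Q$ be the density on $(y_1,\dots,y_S)$, where $y_S=\bot$. Expectations now refer to the joint law of the permutation and the transcript on the second dataset. Let $*$ denote the batch holding $y_S$, so that $B_*=1$.

Revealing the permutation in the obvious way gives $P/Q=\mathbb E[A_*\mid\omega]$, which loses all amplification. The next lemma spreads the differing example over all batches.

**Lemma 3.5.** *Let $\chi_1,\dots,\chi_S\in[0,1]$ be functions of the transcript, let $\theta_0\in[0,1]$, and let $X_s=cA_s+c'B_s$ for real $c,c'$. Put $n_r(\theta):=1-\theta\chi_rB_r$ for $r\ne*$, and $n_*(\theta):=(1-\theta)\chi_*$. Then $(cP+c'Q)/Q=\mathbb E[Y\mid\omega]$, where*
$$Y:=\int_0^{\theta_0}\sum_sX_s\prod_{r\ne s}n_r(\theta)\,d\theta+(1-\theta_0)X_*\prod_{r\ne*}n_r(\theta_0).$$

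*Proof.* Fix the transcript. Define vectors in $\mathbb R^S$ by
$$\mathbf u=(\chi_sL_s(\bot))_s,\qquad \mathbf w=(cL_s(x)+c'L_s(\bot))_s,\qquad \mathbf c_i(\theta)=(L_s(y_i))_s-\theta\mathbf u\quad(i<S),$$
and let $\mathbf c_S(\theta)=(1-\theta)\mathbf u$. Let $\Pi_i(\theta)$ be the permanent of the matrix with columns $\mathbf c_1(\theta),\dots,\mathbf c_S(\theta)$, after column $i$ is replaced by $\mathbf w$. Then $\Pi_S(0)=S!\,(cP+c'Q)$.

The permanent is multilinear and symmetric in its columns, so $-(1-\theta)\Pi_S'(\theta)=\sum_{i<S}\Pi_i(\theta)$. Hence the derivative of $(1-\theta)\Pi_S(\theta)$ is $-\sum_{i\le S}\Pi_i(\theta)$, and
$$\Pi_S(0)=\int_0^{\theta_0}\sum_{i\le S}\Pi_i(\theta)\,d\theta+(1-\theta_0)\Pi_S(\theta_0).$$
Expand every permanent as a sum over permutations $\pi$, and factor $\prod_sL_s(y_{\pi(s)})$ out of the terms indexed by $\pi$. What remains is $Y$. Since $\prod_sL_s(y_{\pi(s)})/S!$ is the joint density of $(\pi,\omega)$, the claim follows. ∎

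**Upper bound.** Fix $S\ge3$, $\eta\in(0,\frac12]$ and $g,I>0$ such that
$$(\kappa+ge^{2m^2})\sqrt{2I/(S-1)}\le(1-\eta)g.\tag{6}$$
Let $\gamma:=1+g$ and $K:=(S-1)g$. For $G\in\{G_m,G_{2m}\}$, define
$$\Xi(G):=G\big((1-\eta)^2K\big)+\frac{g\,e^{-I}}{2I}+\rho\,e^{-\eta^2I}+\frac{2I\rho^2}{\eta g},\qquad\text{where }\rho:=2G\Big(\frac{\eta K}{8I}\Big).$$
The first term accounts for one exceptional batch and the second for the Gaussian fluctuation of all batches. The last two account for combinations of such events.

**Lemma 3.6.** *Let $X$ be $A-\gamma B$, or $B-\gamma A$, or (if $g\ge1$) $A-\gamma$. Let $G=G_m$ in the second case and $G=G_{2m}$ otherwise. Suppose $N\in\mathcal C$ satisfies $N\ge1-\eta$ and $\mathcal V[N]\le1-\theta+\zeta$, where $\theta,\zeta\ge0$. Writing $X_s,N_s$ for the values at $(A_s,B_s)$,*
$$\mathbb E\Big(\sum_sX_s\prod_{r\ne s}N_r\Big)_+\le S\,e^{S\zeta-(S-2)\theta}\;\Xi(G).$$

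*Proof.* Set
$$t=\frac{2I}K,\qquad h=\frac\eta t,\qquad K'=(1-\eta)K,\qquad \tau=\frac{\kappa+ge^{2m^2}}{1-\eta}.$$
Condition (6) says that $t\tau^2\le g$. Let $W=X/N$, $\bar W=\min(W,h)$ and $H=(2W-h)_+$. We claim that
$$\Big(\sum_sW_s\Big)_+\le\frac{e^{t\sum_s\bar W_s}}{t}+\sum_s(W_s-K')_++\sum_sH_s\,e^{\eta t(K'+\sum_{r\ne s}\bar W_r)}+\frac1h\sum_{r\ne s}H_rH_s ,\tag{7}$$
where the last sum is over ordered pairs.

Call $s$ large if $W_s>h$, in which case $H_s\ge W_s$. The left side of (7) is at most the first term plus the sum of the large $W_s$. If at least two indices are large, this sum is at most the last term. Suppose exactly one index $s$ is large. If $\sum_{r\ne s}W_r\le-K'$, the second term alone bounds the left side. Otherwise the third term is at least $W_s$. This proves (7).

We need two estimates for a single batch. First, for $K''>0$ we have $N(W-K'')_+\le(X-(1-\eta)K'')_+$. By (4),
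$$\mathcal V[N(W-K')_+]\le G((1-\eta)^2K),\qquad \mathcal V[NH]\le2G(h/4)=\rho .$$

Second, $\mathcal V[X^2]\le(1-\eta)^2\tau^2$. For the first two choices of $X$, this follows from Proposition 3.3 and Minkowski's inequality, which holds for $\mathcal V$ by sublinearity. For the third, $\mathcal V[X^2]=e^{4m^2}-1+g^2\le g^2e^{4m^2}$. If $0<\lambda\le t$, then $\lambda\bar W\le\eta$, so
$$Ne^{\lambda\bar W}\le N+\lambda X+\frac{e^\eta\lambda^2X^2}{2(1-\eta)} .$$
Since $X$ is affine with $\mathcal V[X]=-g$, and $e^\eta\le1/(1-\eta)$, we obtain
$$\mathcal V[Ne^{\lambda\bar W}]\le\exp\big(\zeta-\theta-\lambda g+\lambda^2\tau^2/2\big).$$

Multiply (7) by $\prod_rN_r$ and apply Lemma 3.2 to each term. In the first term, $S(tg-t^2\tau^2/2)\ge I$. In the third,
$$\eta tK'-(S-1)\big(\eta tg-\eta^2t^2\tau^2/2\big)\le-\eta^2I .$$
The four terms are thus bounded by $Se^{S\zeta-(S-2)\theta}$ times the second, first, third and fourth terms of $\Xi(G)$, respectively. ∎

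**Theorem 3.7.** *Assume (6), let $M\ge1$ and put $\zeta:=G_m(M)/M$. For every $b$, every query method and $\varepsilon=\log(1+g)$,*
$$D_{e^\varepsilon}(P\|Q)\le e^{2S\zeta}\Big[\frac S{S-2}\,\Xi(G_{2m})+(1+e^\varepsilon)\big(S\zeta+e^{-\eta S/M}\big)\Big].$$
*The same bound holds for $D_{e^\varepsilon}(Q\|P)$ with $\Xi(G_m)\le\Xi(G_{2m})$ in place of $\Xi(G_{2m})$. In particular, the display bounds $\delta_\diamond(\varepsilon)$.*

*Proof.* By Lemma 3.1, assume $b=1$. Apply Lemma 3.5 with $\chi_s=1$, $\theta_0=\eta/M$, and $X=A-\gamma B$ or $X=B-\gamma A$. Then $n_r=1-\theta B_r$ for every $r$. By Jensen's inequality, the divergence is at most $\mathbb EY_+$.

Let $R=(B/M-1)_+$ and $N=1-\theta B+R$. For $\theta\le\theta_0$,
$$N\ge1-\eta,\qquad |1-\theta B|\le N+R,$$
$$\mathcal V[R]=\zeta,\qquad\mathcal V[N]=1-\theta+\zeta,\qquad\mathcal V[N+R]=1-\theta+2\zeta .$$
Also $\mathcal V[|X|]\le1+\gamma$.

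Replace each $n_r$ by $N_r$ in the integral defining $Y$. By Lemma 3.6, the positive part of the new integral has expectation at most $\frac S{S-2}e^{S\zeta}\Xi(G)$. The error in the replacement is controlled by
$$\Big|\prod_{r\ne s}n_r-\prod_{r\ne s}N_r\Big|\le\sum_{i\ne s}R_i\prod_{r\ne s,i}(N_r+R_r).$$
By Lemma 3.2, its total expected contribution is at most
$$(1+\gamma)S(S-1)\zeta\int_0^{\theta_0}(1-\theta+2\zeta)^{S-2}\,d\theta\le(1+\gamma)S\zeta\,e^{2S\zeta}.$$
By the same lemma, the boundary term of $Y$ contributes at most $(1+\gamma)(1-\theta_0+2\zeta)^S\le(1+\gamma)e^{2S\zeta-\eta S/M}$. ∎

## 4 Comparison of the bounds

We now prove Theorem 1.1. Throughout, $\eta$ is an arbitrarily small constant and $S$ is sufficiently large.

Write $K=e^{mu+m^2/2}$, and call $u$ the *level* of $K$ for $G_m$. Then
$$G_m(K)=\bar\Phi(u)-K\bar\Phi(u+m)=\int_0^\infty(1-e^{-mw})\varphi(u+w)\,dw .\tag{8}$$
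It follows that $(1-e^{-m})\bar\Phi(u+1)\le G_m(K)\le\bar\Phi(u)$. Since $\varphi(u+w+w')\le e^{-uw'}\varphi(u+w)$ for $w,w'\ge0$, it also follows that
$$G_m(\lambda K)\le G_m(K)/\lambda\qquad\text{if }u\ge m\text{ and }\lambda\ge1.\tag{9}$$

Put $z:=\sqrt{2\log(1/\delta)}$ and $\bar\varepsilon:=mz+m^2/2$. Both $G_m$ and $G_{2m}$ are at least $\delta$ at level $z-2$ and at most $\delta$ at level $z$. Therefore
$$\bar\varepsilon-2m\le\varepsilon_{\mathcal D}\le\bar\varepsilon,\qquad 2\bar\varepsilon+m^2-4m\le\log K_{2m}(\delta)\le2\bar\varepsilon+m^2.\tag{10}$$
Passing to a subsequence, we may assume that $(\bar\varepsilon+m^2)/\log S$ has a limit $r\in[0,\infty]$.

**No amplification: $r\ge1$.** Take $u$ to be the level of $e^{\varepsilon_{\mathcal D}}$ for $G_m$. Then $a_0-\delta=e^{\varepsilon_{\mathcal D}}a_1$. Also
$$a_2\le e^{-m(u+m)-m^2/2}a_1=e^{-\varepsilon_{\mathcal D}-m^2}a_1.$$
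By (3),
$$\varepsilon_{\mathcal D}-\log\big(1+Se^{-\varepsilon_{\mathcal D}-m^2}\big)\le\varepsilon_{\max}\le\varepsilon_\diamond\le\varepsilon_{\mathcal D}.\tag{11}$$

We have $m=o(\bar\varepsilon)$. Since $\bar\varepsilon\ge(\bar\varepsilon+m^2)/3$, we also have $\log S\le\bar\varepsilon+m^2+o(\bar\varepsilon)$. Thus (10) and (11) give $\varepsilon_\diamond\sim\varepsilon_{\mathcal D}\sim\bar\varepsilon$ and $\log g_1\ge(1-o(1))\bar\varepsilon$, which proves (a).

If $r>1$, the logarithm in (11) is $o(1)$, which proves (b). Appendix A proves (b) for $r=1$.

**Amplification: $r<1$.** Fix $c>0$ with $\bar\varepsilon+m^2\le(1-c)\log S$. As $z\ge\sqrt{2\log S}$, this forces $m\le\frac13\sqrt{2\log S}\le z/3$. Consequently,
$$e^{2m^2}\le S^{4/9},\qquad z=O(\log S),\qquad m_0\sqrt\delta\le\mu\le\sqrt2S^{-1/18},$$
$$\mu\le g_2\le\mu z=o(1),\qquad g_1\le e^{\bar\varepsilon}\le S .$$
We show that
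$$e^{\varepsilon_\diamond}-1\sim\max\{g_1,g_2\},\qquad\text{and}\qquad e^{\varepsilon_{\max}}-1\sim g_1\ \text{ if }g_1\ge g_2 .\tag{12}$$
Together with $\varepsilon_\diamond\le\varepsilon_{\mathcal D}$, this gives (a). It also gives (b), because $\varepsilon_\diamond=o(1)$ when $g_2>g_1$.

*Upper bound.* Apply Theorem 3.7 with
$$g=(1-\eta)^{-4}\max\{g_1,g_2\},\qquad I=\log(g/\delta),\qquad M=S^{1-c/2}.$$
Then $I=O(z^2)$ and $I\ge\frac13\log(1/\delta)$.

The function $g\mapsto\sqrt{\log(g/\delta)}/g$ decreases for $g\ge\sqrt e\,\delta$. Comparing with its value at $(1-\eta)^{-4}g_2$ gives $\mu\sqrt{2I}/g\le(1-\eta)^4+o(1)$. Since also $e^{2m^2}\sqrt{I/S}\to0$, condition (6) holds.

The first term of $\Xi(G_{2m})$ is at most $G_{2m}(K_{2m}(\delta)/(1-\eta))$, which is at most $(1-\eta)\delta$ by (9). The second term equals $\delta/(2I)$. The argument of $G_{2m}$ in $\rho$ is at least $K_{2m}(\delta)/O(z^2)$. Its level is therefore at least $z-O(\log z)$, and $\rho\le\delta^{1-o(1)}$. So the third term is at most $\delta^{1+\eta^2/3-o(1)}$, and the fourth is at most $\delta^{3/2-o(1)}$.

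The level of $M$ for $G_m$ is at least $z+m+c\log S/(2m)$. As $z+m\ge4m$,
$$G_m(M)\le e^{-(z+m)^2/2}S^{-2c}=\delta e^{-\bar\varepsilon}S^{-2c}.$$
Because $e^\varepsilon=O(e^{\bar\varepsilon})$, we get $(1+e^\varepsilon)S\zeta=o(\delta)$. Also $(1+e^\varepsilon)e^{-\eta S/M}=o(\delta)$, since $\log(1/\delta)=O(\log^2S)$. Altogether, $\delta_\diamond(\varepsilon)\le(1-\eta+o(1))\delta<\delta$.

*Lower bound when $g_1\ge g_2$.* Let $g=(1-\eta)g_1$ and $\gamma=1+g$. Let $u\in[z-2,z]$ be the level of $Sg_1$ for $G_{2m}$, so that $a_0=\delta+Sg_1a_2$. By (2),
$$P^\diamond(\Gamma_u)-\gamma Q^\diamond(\Gamma_u)\ge a_0-\gamma a_1-(g+a_0)Sa_2=\delta+Sa_2(\eta g_1-a_0)-\gamma a_1 .$$
Here $a_0\le\delta^{1-o(1)}=o(g_1)$. The Mills ratio bounds give $a_1\le3e^{mu+3m^2/2}a_2$, so
$$\frac{\gamma a_1}{Sg_1a_2}\le3e^{mu+3m^2/2}\Big(\frac1{Sg_1}+\frac1S\Big)\le3e^{-mu}+3S^{-c}\to0 .$$
Hence $P^\diamond(\Gamma_u)-\gamma Q^\diamond(\Gamma_u)>\delta$, and $e^{\varepsilon_{\max}}-1\ge(1-\eta)g_1$.

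*Lower bound when $g_2>g_1$.* In this case
$$e^{2m^2+2m(z-2)}/S\le g_1<g_2\le\sqrt2\,e^{2m^2}z/\sqrt S,$$
which implies $m^2\le(\frac1{32}+o(1))\log S$.

Let $g=(1-2\eta)g_2$ and $\ell=\log(\mu/\delta)$. For the pairs in Theorem 3.4, put
$$U_s:=A_s-B_s-g(B_s-1)=A_s-(1+g)B_s+g .$$
These variables are i.i.d. with mean zero. Their standard deviation is $(1+o(1))\kappa$, because $\operatorname{Var}B_s\le e^{m^2}-1\le\kappa^2$ and $g\to0$. Since $\kappa\ge e^{2m^2}-1$, we also have $\mathbb E|U_s|^3/\kappa^3=O(e^{6m^2})\le S^{1/5}$.

Fix $w>0$ so large that $\bar\Phi((1-\eta)w)>e^{-w^2/2}$. Split the indices into $J=\lfloor2\ell/w^2\rfloor$ blocks whose sizes differ by at most one. Then $J\to\infty$ and $J=O(\log^2S)$. For each block, the threshold $(1-\eta)Sg_2/J$ lies $(1-\eta+o(1))w$ standard deviations above the mean of the block sum. By the Berry–Esseen theorem, whose error here is $S^{1/5-1/2+o(1)}$, each block sum exceeds this threshold with probability at least $e^{-w^2/2}$.

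By independence, $\sum_sU_s\ge(1-\eta)Sg_2$ with probability at least $e^{-\ell}$. Theorem 3.4 now gives
$$\delta_\diamond(\log(1+g))\ge\eta g_2e^{-\ell}=\eta\sqrt{2\ell}\,\delta>\delta .$$
This proves (12).

**Fixed noise and number of epochs.** Under the hypotheses of (c), we have $r=0$, $g_1=S^{-1+o(1)}$ and $g_2=S^{-1/2+o(1)}$. So (12) gives the stated formula for $\varepsilon_\diamond$.

The pair $(P^\diamond,Q^\diamond)$ depends only on $S$ and $m$. It is the pair produced by Theorem 3.4 for one epoch with noise $1/m$, where the constant (1) equals $\kappa_0$. The upper bound and the last lower bound above, applied to that mechanism, give the same formula for $\varepsilon_{\rm pair}$ with $\kappa_0$ in place of $\kappa$. Proposition 3.3 gives $\kappa>\kappa_0$.

Finally, suppose that $P^\diamond(\Gamma_u)-(1+g)Q^\diamond(\Gamma_u)>\delta$. By (2), $(1-a)a_0>\delta+ga$. Hence $u\le z$ and
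$$g<\frac{(1-a)a_0}{a}\le\frac{a_0}{(S-1)a_2}.$$
By log-concavity of $\bar\Phi$, the ratio $a_0/a_2$ increases with $u$, so it is at most $e^{O(z)}=S^{o(1)}$. Thus $\varepsilon_{\max}\le S^{-1+o(1)}$. ∎

## 5 Conclusion

We have matched upper and lower bounds on the privacy of ABLQ with persistent shuffling as the number of batches grows. The threshold test of Chua et al. is asymptotically optimal when $\varepsilon$ is bounded away from zero. For fixed noise, the optimal adversary is adaptive and its advantage is given by (1).

Several questions remain. The matching is asymptotic: Theorem 3.7 holds for finite $S$, but we have neither optimized its constants nor evaluated it numerically. The exact curve for finite $S$ is still open. We have also not treated dynamic shuffling or shuffling through a bounded buffer.

## A The Onset of Amplification

We prove Theorem 1.1(b) when $\bar\varepsilon+m^2=(1+o(1))\log S$ and $S^{-k}\le\delta\le1/S$. In this range, $m$ and $z$ are both $\Theta(\sqrt{\log S})$, and $m\le(\frac13+o(1))\sqrt{2\log S}$. Hence
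$$e^{2m^2}\le S^{4/9+o(1)},\qquad S^{7/9-o(1)}\le e^{\bar\varepsilon}\le S^{1+o(1)}.$$
We also have
$$G_m(e^{\bar\varepsilon}S^{o(1)})\le\delta S^{o(1)},\qquad G_{2m}(e^{\bar\varepsilon}S^{1+o(1)})\le\delta S^{o(1)},\qquad G_m(S^{1+o(1)})\le\delta S^{-7/9+o(1)},\tag{13}$$
because the three arguments have levels $z+o(z)$, $z+o(z)$ and $z+m+o(z)$.

Throughout, set $I=\log^2S$, $M=S/I$ and $\zeta=G_m(M)/M$. By (13), $S\zeta\le\delta S^{-7/9+o(1)}$. Condition (6) holds for every $g\ge1$.

**The lower bound.** Define
$$\gamma_1=e^{mu+m^2/2},\qquad\gamma_2=e^{2mu+2m^2}/S,\qquad\frac1\gamma=\frac1{\gamma_1}+\frac1{\gamma_2},\qquad\lambda_i=\frac\gamma{\gamma_i}.$$
Then $\lambda_1+\lambda_2=1$. By (8) and continuity, there is $u\in[z-2,z]$ such that
$$a_0-\gamma(a_1+Sa_2)=\lambda_1G_m(\gamma_1)+\lambda_2G_{2m}(S\gamma_2)=\delta .\tag{14}$$
By (3), $e^{\varepsilon_{\max}}\ge\gamma$. Each of $\gamma,\gamma_1,\gamma_2$ equals $e^{\bar\varepsilon}S^{o(1)}$. The integral in (8) increases with $m$ at a fixed level, so (14) implies $G_{2m}(S\gamma_2)\ge\delta$.

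It remains to bound both divergences by $\delta$ at $(1+o(1))\gamma$, for every instance with $b=1$.

**The reverse direction.** Apply Theorem 3.7 with $g=1$ and $\eta=\frac12$. The last estimate in (13) gives $D_2(Q\|P)=o(\delta)$. This suffices, since $\gamma\ge2$.

**The forward direction.** Let $H=\gamma/\log S$ and
$$\chi_s=\min\Big\{1,\Big(2-\frac{A_s}{HB_s}\Big)_+\Big\}.$$
This is a function of the transcript, because $A_s/B_s=L_s(x)/L_s(\bot)$. Let $Y$ be given by Lemma 3.5 with $X=A$ and $\theta_0=1/M$. Put $\gamma''=(1-\eta)^{-6}\gamma_2$. We claim that
$$\mathbb E(Y-\gamma''\chi_*)_+\le G_{2m}(S\gamma_2).\tag{15}$$

Assume this for now. Given the permutation, the bound for deterministic batches shows that
$$\mathbb E(A_*-K)_+\le G_m(K)\qquad\text{for }K\ge1.\tag{16}$$
Since $B_*=1$, we have $\chi_*=0$ when $A_*\ge2H$. Therefore
$$A_*-\gamma_1(1-\chi_*)-2H\chi_*\le(A_*-\gamma_1)_+ .$$
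With $\gamma^+=(1-\eta)^{-6}\gamma+2H$, it follows that
$$\lambda_1A_*+\lambda_2Y-\gamma^+\le\lambda_1(A_*-\gamma_1)_++\lambda_2(Y-\gamma''\chi_*)_+ .$$
Both $A_*$ and $Y$ have conditional expectation $P/Q$ given the transcript. Jensen's inequality and (14)–(16) now give $D_{\gamma^+}(P\|Q)\le\delta$. As $\eta$ is arbitrary and $H=o(\gamma)$, part (b) follows.

**Proof of (15).** Let $S'=(1-\eta)S$, and define
$$\Sigma_s=\sum_{r\ne s,*}\chi_rB_r,\qquad\Delta_s=\prod_{r\ne s,*}\big(1+(B_r/M-1)_+\big)-1 .$$
For $y\ge0$ we have $|1-y|\le e^{-y}+(y-1)_+$. So for $\theta\le1/M$,
$$\prod_{r\ne s,*}|n_r(\theta)|\le e^{-\theta\Sigma_s}+\Delta_s .$$
By considering separately $\Sigma_s\ge S'$ and $\Sigma_s<S'$, we also get
$$\int_0^{1/M}e^{-\theta\Sigma_s}\,d\theta\le\frac1{S'}+e^{(S'-\Sigma_s)/M}.$$
Since $0\le n_*\le\chi_*$, these bounds yield
$$Y\le\frac{\chi_*}{S'}\sum_sA_s+\frac{(1-\chi_*)A_*}{S'}+2\sum_sA_se^{(S'-\Sigma_s)/M}+\Big(A_*\Delta_*+\frac1M\sum_sA_s\Delta_s\Big).\tag{17}$$
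Each of the last three terms has expectation $o(\delta)$:

- We have $(1-\chi_*)A_*\le(2A_*-H)_+$. By (16) and (13), the second term has expectation at most $2G_m(H/2)/S'\le\delta S^{-1+o(1)}$.
- We have $\chi B\ge B-A/H$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Hence
$$\mathcal V[e^{-\chi B/M}]\le1-\frac{1-1/H}M+\frac{e^{m^2}}{2M^2}=1-\frac{1-o(1)}M .$$
By Lemma 3.2, the third term has expectation at most $2Se^{-(\eta-o(1))\log^2S}$.
- By Lemma 3.2 and $\mathbb EA_s=1$, we have $\mathbb E[A_s\Delta_s]\le e^{S\zeta}-1$. So the last term has expectation at most $(1+I)(e^{S\zeta}-1)=o(\delta)$.

For the first term of (17), let $\gamma'=(1-\eta)\gamma''$. Apply Lemma 3.6 with $X=A-\gamma'$, $N=1$ and both of its parameters $\theta,\zeta$ equal to zero. This gives
$$\mathbb E\Big(\frac1{S'}\sum_sA_s-\gamma''\Big)_+=\frac1{S'}\,\mathbb E\Big(\sum_s(A_s-\gamma')\Big)_+\le\frac{\Xi(G_{2m})}{1-\eta}.$$
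By (13), $\rho\le\delta S^{o(1)}$, so the last three terms of $\Xi(G_{2m})$ are $o(\delta)$. Its first term is at most $G_{2m}((1-\eta)^{-2}S\gamma_2)$. Since $u\ge2m$, inequality (9) bounds this by $(1-\eta)^2G_{2m}(S\gamma_2)$. Therefore
$$\mathbb E(Y-\gamma''\chi_*)_+\le(1-\eta)G_{2m}(S\gamma_2)+o(\delta).$$
Because $G_{2m}(S\gamma_2)\ge\delta$, this proves (15). ∎
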